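\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathfrak R}
\newcommand{\hSt}{\widehat{\mathfrak R}_n}
\newcommand{\Mn}{\mathfrak M_n}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\dd}{\,\mathrm d}

\title{\bf Model-Free Stability Estimation via Data Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stability score is useful only if its value on an evaluation set reflects its value in the population. We study this issue for the criterion of Blanchet, Cui, Li and Liu: the cheapest combination of \emph{data corruptions} (at price $\theta_1$) and \emph{sub-population shifts} (at price $\theta_2$) that raises a model's risk to a threshold. Under reweighting alone, the criterion cannot be estimated without assumptions on the loss. We show that any finite $\theta_1$ removes the need for them. For classes of diameter $D$ and arbitrary nonnegative losses, we determine the minimax rate for a general family of reweighting penalties. The rate is $n^{-1/3}$ for the $\chi^2$ penalty. For the KL penalty, the minimax error relative to the stability level is asymptotic to $\theta_1D^2/(2\theta_2\log n)$, and the plug-in estimator loses exactly a factor of two. Linear SVMs are already the hardest models. For unbounded data, the plug-in KL criterion can overstate stability at every sample size. The sharp limiting factor is $1+\theta_1/(\theta_2a)$, where $a$ is the Gaussian tail exponent of the covariates. In contrast, the $\chi^2$ criterion is consistent for all models at once if and only if the covariates have a finite fourth moment.
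\end{abstract}

\section{Introduction}

Models used in medicine, lending and public policy are often run on data unlike those on which they were tested. \citet{bcll} proposed to summarize the resulting danger by the smallest cost of a perturbation that pushes the expected loss up to a threshold. Their perturbations may move samples, at a quadratic optimal transport (OT) cost with price $\theta_1$, and reweight them, at a $\phi$-divergence cost with price $\theta_2$. This number is computed from a finite evaluation set, and they observe that it fluctuates more as $\theta_1$ grows. An evaluator who receives a model from someone else seldom knows a useful bound on its loss, its Lipschitz constant or its tails. This leads to our question:

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}\centering\bf
Q: Can stability be estimated from samples when nothing is assumed about the model?
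\end{minipage}}
\medskip

One might expect a negative answer. Even the mean of an arbitrary loss cannot be estimated uniformly \citep{bahadur}, because a region too rare to be sampled may carry an enormous loss. When $\theta_1=\infty$, this objection is decisive. When $\theta_1$ is finite, however, the evaluation finds such a region by moving observed samples into it. It can only miss an unobserved sub-population from which the region is cheaper to reach. We determine how much this matters.

Existing guarantees restrict the loss. For pure KL reweighting, the setting of \citet{gupta}, \citet{nmg} obtain minimax rates for losses with Gamma-like tails. They also note a lower bound of order $1/\log n$ when the tail parameter is unknown. \citet{duchi} obtain minimax rates for divergence-robust risks of bounded losses. For joint transport and reweighting \citep{unify,birrell23}, \citet{birrell26} prove concentration inequalities for bounded losses, and \citet{yam} give certificates for the 0/1 loss. For transport alone, \citet{xu} give tight certificates for binary losses, and \citet{gao} bounds the nominal risk under growth and transport-entropy conditions. To our knowledge, neither a loss-free guarantee nor a minimax rate has been published for the joint criterion.

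Our answer to \textbf{Q} has three parts. Theorem~\ref{thm:rate} gives the minimax rate over all losses, with no logarithmic gap. Theorem~\ref{thm:kl} gives the exact constant and a finite-sample certificate for the KL penalty. Theorem~\ref{thm:tail} treats unbounded covariates and covers all models simultaneously, including those trained on the evaluation set. The main tool is Proposition~\ref{prop:moment}: allowing corruptions forces the optimal weights to have more moments than the divergence itself controls, whatever the loss.

\medskip
\noindent\textbf{Notations.}\quad Samples are $z=(x,y)\in\mathcal Z=\R^m\times\{\pm1\}$. We set $d(z,\hat z)=\|x-\hat x\|_2^2$ if $y=\hat y$, and $d(z,\hat z)=\infty$ otherwise. We write $Pg=\int g\dd P$, and $P_n$ is the empirical measure of $n$ independent draws from $P$. Throughout, $\kappa=\theta_1/\theta_2$, $(\cdot)_+=\max(\cdot,0)$ and $0\cdot\infty=0$. Both prices are positive and finite unless stated otherwise.

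\section{Model-Free Estimation Framework}

In this section, we define the estimation problem, describe the structure of its dual, and state our results.

\subsection{The stability criterion and its minimax risk}

The penalty $\phi:\R_+\to\R_+$ is continuous and convex, with $\phi(1)=0$. We assume that, for some $k>1$,
\begin{equation}\label{eq:phi}
\phi(w)/w\to\infty\ \text{ as }w\to\infty,\qquad w\,\phi'_+(w)\le k\,\phi(w)\ \text{ for all large }w.
\end{equation}
Let $\psi(s)=\sup_{w\ge0}\{ws-\phi(w)\}$, and let $\psi'$ be its left derivative. The KL penalty $w\log w-w+1$ has $k=2$ and $\psi(s)=e^s-1$. The $\chi^2$ penalty $(w-1)^2$ has $k=3$ and $\psi(s)=(1+s/2)_+^2-1$.

A model enters only through its loss. A \emph{task} is any Borel function $\ell:\mathcal Z\to\R_+$ together with a threshold $0<r<\sup\ell$.

\begin{definition}[Stability criterion, \citealp{bcll}]
A \emph{perturbation} of $P$ is a random triple $(\hat Z,W,Z)$ with $\hat Z\sim P$, $W\ge0$ and $\E W=1$. The stability of a task is the following infimum over perturbations of $P$:
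\begin{equation}\label{eq:P}\tag{P}
\St(P)=\inf\Big\{\E\big[\theta_1W\,d(Z,\hat Z)+\theta_2\,\phi(W)\big]\ :\ \E[W\ell(Z)]\ge r\Big\}.
\end{equation}
\end{definition}

Fix $D>0$ and $0<p\le1/2$. Let $\mathcal P(D,p)$ consist of the distributions concentrated on some $S=S_{+1}\cup S_{-1}$, where each $S_y\subset\R^m\times\{y\}$ is closed, has diameter at most $D$, and has probability at least $p$. Perturbed samples may leave $S$. The error grows with the quantity being estimated, so we fix a level $R>0$ and define
\[
\Risk(T)=\sup\big\{\E|T-\St(P)|\ :\ P\in\mathcal P(D,p),\ (\ell,r)\text{ a task},\ \St(P)\le R\big\},\qquad \Mn=\inf_T\Risk(T).
\]
The estimator $T$ sees $n$ samples, the whole task, and all parameters. The \emph{plug-in estimator} is $\hSt=\min\{\St(P_n),2R\}$.

\subsection{Dual reformulation and an extra moment}

For $h\ge0$, define the lower semicontinuous function
\[
u^\kappa_h(\hat z)=\sup_{z\in\mathcal Z}\big\{h(\ell(z)-r)-\kappa\,d(z,\hat z)\big\}\in[-hr,\infty].
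\]
The next lemma is a variant of the duality theorems of \citet{bcll} and \citet{birrell23}. We include a proof because we need attainment without compactness or continuity.

\begin{lemma}[Duality]\label{lem:dual}
If $P$ gives positive mass to both labels and $\E_P\|X\|^2<\infty$, then
\begin{equation}\label{eq:D}\tag{D}
\St(P)/\theta_2=\max_{h\ge0,\ \alpha\in\R}\big\{\alpha-P\psi(u_h^\kappa+\alpha)\big\}.
\end{equation}
For an arbitrary $P$, every value of the dual objective is at most $\St(P)/\theta_2$.
\end{lemma}

The function $u_h^\kappa$ admits no bound that is uniform over losses. A small increase in the transport price produces one.

\begin{proposition}[Regularization by corruptions]\label{prop:moment}
Let $P\in\mathcal P(D,p)$, let $(h,\alpha)$ solve \eqref{eq:D}, and put $c=\phi(1+1/p)+\kappa D^2$. For $\tau\ge0$, let $f_\tau=u_h^{(1+\tau)\kappa}+\alpha$. Then
\begin{enumerate}
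\item[(i)] $f_\tau\le c+\kappa D^2/\tau$ everywhere on $S$, for every $\tau>0$;
\item[(ii)] $P\big[\psi'(f_0)\,(f_0-c)_+^2\big]\le4\kappa D^2\,\St(P)/\theta_2$;
\item[(iii)] $-\phi(0)\le\alpha\le2c+2\,\St(P)/\theta_2$.
\end{enumerate}
\end{proposition}

The proofs are in Appendices~\ref{app:dual} and~\ref{app:moment}.

\begin{remark}[Weights of the most sensitive distribution]
For the KL and $\chi^2$ penalties, an optimal perturbation has weights $w^\star=\psi'(f_0)$. Its cost bounds $P[w^\star\log w^\star]$ and $P[(w^\star)^2]$, respectively. Part (ii) bounds the higher moments $P[w^\star(\log w^\star)^2]$ and $P[(w^\star)^3]$, with constants that depend on the model only through $\St(P)$.
\end{remark}

\subsection{Minimax rates}

Define $b_n>0$ and $\varepsilon_n$ by
\begin{equation}\label{eq:bn}
b_n\,\psi(b_n)=\frac{n\,\theta_1D^2R}{\theta_2^2},\qquad \varepsilon_n=\frac{\theta_1D^2R}{\theta_2\,b_n}.
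\end{equation}
Since $\psi$ is finite and superlinear, $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$.

\begin{theorem}[Minimax rate over all models]\label{thm:rate}
There are constants $C$ and $n_0$, depending only on $(\phi,\theta_1,\theta_2,D,p,R)$, such that for $n\ge n_0$ and in every dimension,
\[
\Big(\frac1{2e}-o(1)\Big)\,\varepsilon_n\ \le\ \Mn\ \le\ \Risk(\hSt)\ \le\ 22k\,\varepsilon_n+\frac C{\sqrt n}.
\]
The lower bound holds for every fixed $r>0$, even if $\ell$ must be the hinge loss of a linear classifier.
\end{theorem}

Solving \eqref{eq:bn} gives the following rates.
\begin{center}
\begin{tabular}{lccc}
\toprule
Penalty & KL & $\chi^2$ & $|w-1|^\nu$, $\nu>1$\\
\midrule
$\varepsilon_n$ & $\sim\dfrac{\theta_1D^2R}{\theta_2\log n}$ & $\sim\Big(\dfrac{\theta_1^2D^4R^2}{4\theta_2\,n}\Big)^{1/3}$ & $\asymp n^{-\frac{\nu-1}{2\nu-1}}$\\
\bottomrule
\end{tabular}
\end{center}
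For the KL penalty, the leading error is an upward bias, and we can identify it exactly.

\begin{theorem}[KL divergence]\label{thm:kl}
Let $\phi$ be the KL penalty.
\begin{enumerate}
\item[(i)] Fix any task, any $P\in\mathcal P(D,p)$, $L>0$ and $\eta\in(0,1]$. With probability at least $1-14e^L/(np\eta^2)$,
\[
\St(P)\ \ge\ \frac{\St(P_n)}{1+\kappa D^2/L}-2\eta\,\theta_2 .
\]
\item[(ii)] Let $\delta_n=\kappa D^2/\log n$. As $n\to\infty$,
\[
\Risk(\hSt)\sim\delta_nR,\qquad \Mn\sim\Risk\Big(\frac{\hSt}{1+\delta_n/2}\Big)\sim\frac{\delta_nR}2 .
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:rate} and~\ref{app:kl}. Part (i) is a lower confidence bound that does not require knowing $R$. At a fixed confidence level and fixed $\eta$, it allows $L=\log n-O(1)$.

\begin{remark}[Choice of prices and penalty]
Along the line $1/\theta_1+1/\theta_2=5$ used by \citet{bcll}, we have $\kappa=5\theta_1-1$. The leading constant for KL therefore grows linearly in $\theta_1$. The penalty matters even more. Fix $p$, $R/\theta_2$ and a target accuracy relative to $R$, and let $\kappa D^2$ grow. For $\chi^2$, all constants in the proof of Theorem~\ref{thm:rate} are polynomial in $\kappa D^2$, so polynomially many samples suffice. For KL, Section~\ref{sec:toy} shows that telling stability $R$ from stability at most $R/2$ takes $\Omega(e^{\kappa D^2})$ samples. Note that $D^2$ is typically proportional to the number of features.
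\end{remark}

\subsection{Unbounded covariates}

We now fix an arbitrary $P$ that gives positive mass to both labels. Define
\[
a=\sup\big\{t\ge0:\E_P\,e^{t\|X\|^2}<\infty\big\}\in[0,\infty],\qquad
\Gamma=\begin{cases}
1+\theta_1/(\theta_2a)&\text{for KL},\\
1&\text{for $\chi^2$, if }\E_P\|X\|^4<\infty,\\
\infty&\text{for $\chi^2$, if }\E_P\|X\|^4=\infty.
\end{cases}
\]

\begin{theorem}[Sharp overstatement factor]\label{thm:tail}
Let $\phi$ be the KL or the $\chi^2$ penalty.
\begin{enumerate}
\item[(i)] Suppose $\Gamma<\infty$. Almost surely, for every $\eta>0$ and all large $n$, all tasks simultaneously satisfy
\[
(1-\eta)\,\St(P)-\eta\ \le\ \St(P_n)\ \le\ (\Gamma+\eta)\,\St(P)+\eta .
\]
\item[(ii)] Suppose $\Gamma>1$. For every $R>0$ and every compactly supported $P'$, in particular for every $P_n$,
\[
\sup\big\{\St(P')\ :\ (\ell,r)\text{ a task with }\St(P)\le R\big\}\ \ge\ \Gamma R .
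\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tail}.

\begin{remark}[Gaussian data]
If the covariates in each class are Gaussian with covariance $\Sigma$, then $\Gamma=1+2\|\Sigma\|_{\rm op}\theta_1/\theta_2$ for KL. For the Gaussian toy distribution of \citet{bcll} with $\theta_1=\theta_2$, this gives $\Gamma=3$. No other estimator avoids the ambiguity. Indeed, $P'$ in (ii) can be $P$ conditioned on a large ball, and then samples of size $n$ from $P$ and $P'$ are arbitrarily close in total variation. Uniform consistency for KL holds exactly when $a=\infty$. The same condition characterizes Sanov's theorem in the quadratic Wasserstein distance \citep{www}.
\end{remark}

\subsection{Pure reweighting and feature stability}

The feature stability score of \citet{bcll} lets only one coordinate move. Such a restriction makes model-free estimation impossible.

\begin{proposition}[Restricted corruptions]\label{prop:no}
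Suppose that $\theta_1=\infty$, or that $m\ge2$ and only the first coordinate may move. Then $\Mn=R/2$ for every $n$.
\end{proposition}

Thus no estimator improves on the constant $R/2$; see Appendix~\ref{app:no}. These scores need an assumption on the loss, such as the 0/1 loss used in the feature experiments of \citet{bcll}.

\section{A stylized example}\label{sec:toy}

The lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:kl} come from one example. It is a linear SVM on separable data, with a rare sub-population displaced by $D$ toward the opposite class. Hiding a rare atom is a classical device \citep{bahadur,duchi}. Here the atom need not have any loss of its own: it serves as a cheap starting point for corruptions.

Fix $r,R>0$ and $\mu\in(0,1)$, and set
\[
s=\sqrt{R/(\theta_1\mu)},\qquad \beta=2r/(\mu s),\qquad \ell(x,y)=(1-\beta\,y\,x_{(1)})_+ .
\]
Under $P^q$, the label $Y$ is uniform and $X=Y(1/\beta+s/2-DB)\,e_1$. Here $B$ is an independent Bernoulli$(q)$ variable and $e_1$ is the first basis vector. Clearly $P^q\in\mathcal P(D,p)$.

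\begin{proposition}[A hidden sub-population]\label{prop:toy}
Every distribution on the two atoms of $P^0$ has stability exactly $R$. For $0<q\le\mu$,
\[
\St(P^q)\ \le\ \theta_1\mu(s-D)^2+\theta_2\big[q\,\phi(\mu/q)+(\mu-q)\,\phi(0)\big].
\]
\end{proposition}

The proof is in Appendix~\ref{app:toy}. For KL, the bracket equals $\mu\log(\mu/q)\le\mu\log(1/q)$. This has three consequences.
\begin{enumerate}
\item[(i)] Take $q=e^{-L}$ and $s=D+L/(\kappa D)$. Then $\St(P^q)\le R/(1+\kappa D^2/L)$, while the plug-in value equals $R$ with probability at least $1-ne^{-L}$. The factor in Theorem~\ref{thm:kl}(i) is thus attained with $L=\log n+O(1)$.
\item[(ii)] With $L=\kappa D^2$, the factor is $2$, and detecting it takes $\Omega(e^{\kappa D^2})$ samples. Here $\mu=R/(4\theta_1D^2)$, which lies in $[q,1)$ once $\kappa D^2$ is large.
\item[(iii)] The effect occurs at ordinary scales. Take $\theta_1=1$, $\theta_2=0.25$ and $n=2000$, values used by \citet{bcll}. Let $D=3$, $L=12$, $R=1$ and $r=0.5$, so that $s=4$, $\mu=1/16$ and $\beta=4$. With probability above $0.98$ the evaluation reports stability $1$, although the true value is at most $1/4$.
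\end{enumerate}

\section{Closing Remarks}

Data corruptions were included in the stability criterion to model a second kind of shift. They also make the criterion estimable for arbitrary models. The reweighting penalty then determines the accuracy, and $\chi^2$ is far better than KL in this respect. Our results are worst-case statements, so a particular model may be much easier to evaluate. They also concern the exact value $\St(P_n)$. The certificate in Theorem~\ref{thm:kl}(i) remains valid for any lower bound on that value, but a local search for corruptions does not by itself provide one. The exact minimax constant for $\chi^2$ remains open.

\section*{Impact Statements}

Stability scores may be used to approve models for deployment. Our results show that a group absent from the evaluation set can make such a score too optimistic, and they quantify the correction needed.

\appendix
\section{Proofs}

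Dividing $\St$, $R$ and both prices by $\theta_2$, we assume that $\theta_2=1$ and $\theta_1=\kappa$. We write $u_h=u_h^\kappa$. The function $\psi$ is finite, convex and nondecreasing. It satisfies $\psi(0)=0$ and $\psi(s)\ge\max\{-\phi(0),\,s,\,2s-\phi(2)\}$. We set $\psi(\infty)=\infty$.

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\begin{proof}
For a feasible perturbation of finite cost, Young's inequality gives
\[
W\big[h(\ell(Z)-r)-\kappa d(Z,\hat Z)+\alpha\big]\le\phi(W)+\psi(u_h(\hat Z)+\alpha).
\]
Taking expectations proves weak duality for every $P$.

For the converse, view the value of \eqref{eq:P} as a function of a real threshold. It is nondecreasing, and it is convex because perturbations can be mixed. It is finite below $\sup\ell$, since we may put all the weight on one label and move it to a point of large loss. Hence it has a subgradient $h\ge0$ at $r$. Every perturbation of finite cost therefore satisfies
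\begin{equation}\label{eq:sub}
\St(P)\le\E\phi(W)-\E\big[W\{h(\ell(Z)-r)-\kappa d(Z,\hat Z)\}\big].
\end{equation}
On each label, $u_h$ is a supremum of continuous functions. By the Lindel\"of property, the supremum can be restricted to a sequence $z_1,z_2,\dots$. Put
\[
g_j(\hat z)=\max\Big\{-hr,\ \max_{i\le j}\big[h(\ell(z_i)-r)-\kappa d(z_i,\hat z)\big]\Big\}.
\]
Each $g_j$ is bounded, and $g_j\uparrow u_h$. Let $\alpha_j$ maximize $\alpha-P\psi(g_j+\alpha)$; a maximizer exists by the lower bounds on $\psi$. By optimality, some convex combination $w_j$ of the one-sided derivatives of $\psi$ at $g_j+\alpha_j$ has $Pw_j=1$.

Take $W=w_j(\hat Z)$. Move $\hat Z$ to the first $z_i$ attaining $g_j(\hat Z)$, and leave it in place if there is none. This perturbation has finite cost, so \eqref{eq:sub} and the equality case of Young's inequality give
\[
0\le\St(P)\le P[\phi(w_j)-w_jg_j]=\alpha_j-P\psi(g_j+\alpha_j).
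\]
The lower bounds on $\psi$ now imply $-\phi(0)\le\alpha_j\le2hr+\phi(2)$. For any limit point $\alpha$, Fatou's lemma gives $\St(P)\le\alpha-P\psi(u_h+\alpha)$.
\end{proof}

Multiplying the transport price by $1+\tau$ multiplies the cost of a perturbation by at most $1+\tau$. Weak duality at the higher price thus gives, for all $Q$, $h\ge0$, $\alpha\in\R$ and $\tau\ge0$,
\begin{equation}\label{eq:weak}
\alpha-Q\psi\big(u_h^{(1+\tau)\kappa}+\alpha\big)\le(1+\tau)\,\St(Q).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:moment}}\label{app:moment}

\begin{proof}
Since $P\psi(f_0)<\infty$, the function $f_0$ is finite almost surely. Optimality of $\alpha$ gives $P[\psi(f_0)-\psi(f_0-\delta)]\le\delta$ for $\delta>0$. Dividing by $\delta$ and letting $\delta\downarrow0$ yields $P\psi'(f_0)\le1$. Each $S_y$ therefore contains a point $z_y$ where $f_0$ is finite and $w=\psi'(f_0(z_y))\le1/p$. As $f_0(z_y)$ is a subgradient of $\phi$ at $w$,
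\[
f_0(z_y)\le\phi(w+1)-\phi(w)\le\phi(1+1/p).
\]

Fix $\hat z\in S_y$ and $\tau>0$. For $z$ with label $y$, let $s=\sqrt{d(z,\hat z)}$ and $g=h(\ell(z)-r)+\alpha-(1+\tau)\kappa s^2$. Then $f_\tau(\hat z)=\sup_zg$, and
\[
g+\tau\kappa s^2\le f_0(\hat z),\qquad g+\tau\kappa s^2\le f_0(z_y)+\kappa(s+D)^2-\kappa s^2\le c+2\kappa Ds .
\]
Maximizing $2\kappa Ds-\tau\kappa s^2$ over $s$ proves (i). The second inequality also gives $s\ge(g-c)_+/(2\kappa D)$. Inserting this in the first and taking the supremum over $z$, we obtain
\[
f_\tau+\frac{\tau}{4\kappa D^2}(f_\tau-c)_+^2\le f_0\quad\text{on }S.
\]
By \eqref{eq:weak} and optimality, $P[\psi(f_0)-\psi(f_\tau)]\le\tau\St(P)$. Convexity gives $\psi(f_0)-\psi(f_\tau)\ge\psi'(f_\tau)(f_0-f_\tau)$. Hence
\[
P\big[\psi'(f_\tau)(f_\tau-c)_+^2\big]\le4\kappa D^2\St(P).
\]
As $\tau\downarrow0$, we have $f_\tau\uparrow f_0$. Since $\psi'$ is left continuous, monotone convergence proves (ii).

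Finally, $\alpha=\St(P)+P\psi(f_0)\ge-\phi(0)$. Using $\psi(s)\le s\psi'(s)$, the Cauchy--Schwarz inequality and (ii),
\[
P\psi(f_0)\le c+P[\psi'(f_0)(f_0-c)_+]\le c+2\sqrt{\kappa D^2\St(P)}\le2c+\St(P).
\]
This proves (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:toy}}\label{app:toy}

\begin{proof}
Let $\xi(z)=1/\beta+s/2-yx_{(1)}$. The common atoms have $\xi=0$, the rare atoms have $\xi=D$, and
\[
\ell=\beta(\xi-s/2)_+\le\beta\xi^2/(2s).
\]
A feasible perturbation of the common atoms thus has $\E[Wd(Z,\hat Z)]\ge2sr/\beta=\mu s^2$, and costs at least $R$. At $\xi=s$ the loss equals $r/\mu$, so moving a fraction $\mu$ of each atom there attains the cost $R$.

Under $P^q$, give the rare atoms weight $\mu/q$ and move them to $\xi=s$. Give the common atoms weight $(1-\mu)/(1-q)$ and leave them in place. This is feasible. Convexity of $\phi$ on $[0,1]$ gives $(1-q)\phi\big(\frac{1-\mu}{1-q}\big)\le(\mu-q)\phi(0)$, and the bound follows.
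\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The empirical multiplier $h$ is random and has no a priori bound. The next lemma controls all its values at once. It uses the inequality of \citet{kingman}: a random walk started at zero, with i.i.d.\ steps of mean $-\eta<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\eta)$.

\begin{lemma}\label{lem:level}
Fix a task and a transport price. For $t\in\R$ and $\eta\in(0,1]$ there is a random variable $\Xi(t,\eta)\ge0$, jointly measurable in $(t,\eta)$ and the sample, such that $\E\,\Xi(t,\eta)\le3/(n\eta)$ and
\[
P(u_h>t)\le(1+\eta)\,P_n(u_h>t)+\Xi(t,\eta)\qquad\text{for all }h\ge0 .
\]
\end{lemma}

\begin{proof}
The map $h\mapsto u_h(z)$ is convex and lower semicontinuous. So $\{h\ge0:u_h(z)\le t\}$ is a closed interval, with endpoints $\underline h(z)\le\overline h(z)$. We set both to $\infty$ if it is empty. The endpoints are Borel in $(t,z)$, because $u$ is jointly lower semicontinuous. The set $\{u_h>t\}$ is the disjoint union of $\{\underline h>h\}$ and $\{-\overline h>-h\}$. Let $\Xi$ be the sum, over $\xi\in\{\underline h,-\overline h\}$, of
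\[
\Xi_\xi=\sup_{v\in\R}\big(P(\xi>v)-(1+\eta)P_n(\xi>v)\big)_+ .
\]
By right continuity, rational $v$ suffice, which gives measurability.

By the quantile transform, $\Xi_\xi$ is stochastically dominated by $\max_{i\le n+1}\{V_i-(1+\eta)(i-1)/n\}$. Here $V_1\le\dots\le V_n$ are uniform order statistics and $V_{n+1}=1$. Write $V_i=\sigma_i/\sigma_{n+1}$, where the $\sigma_i$ are partial sums of independent standard exponentials. The vector $V$ is independent of $\sigma_{n+1}$, so $V_i=\E[\sigma_i\mid V]/(n+1)$. The inequalities of Jensen and Kingman give
\[
\E\,\Xi_\xi\le\frac1n\,\E\sup_{i\ge1}\{\sigma_i-(1+\eta)(i-1)\}\le\frac1n\Big(1+\frac1{2\eta}\Big)\le\frac3{2n\eta}.\qedhere
\]
\end{proof}

Let $\mathcal E$ be the event that all samples lie in $S$ and both labels have empirical frequency at least $p/2$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le8/(np)$.

\begin{proof}[Proof of the upper bound]
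Work on $\mathcal E$, and let $(Q,Q')$ be either $(P,P_n)$ or $(P_n,P)$. Let $(h,\alpha)$ be optimal for $Q$. We apply Proposition~\ref{prop:moment} to $Q$, with $p/2$ in place of $p$ and with the sets $S_y$ of $P$. From \eqref{eq:weak} and $f_\tau\le f_0$,
\begin{equation}\label{eq:compare}
\St(Q)\le(1+\tau)\St(Q')+(Q'-Q)\psi(f_\tau)\qquad(\tau>0).
\end{equation}

\emph{Step 1: constants.} Taking $\tau=1$ and using part (i) gives $\St(P_n)\le2R+\psi(c+\kappa D^2)+\phi(0)$. By part (iii), there is then a constant $K=K(\phi,p,\kappa D^2,R)$ that bounds $|\alpha|$, $c$ and $\phi(0)$ in both cases.

For large $s$ and $w=\psi'(s)$, condition \eqref{eq:phi} gives $sw\le k\phi(w)$. Hence $\psi(s)=sw-\phi(w)\le(1-1/k)s\psi'(s)$. After enlarging $K$, we therefore have
\begin{equation}\label{eq:growth}
\psi'(s)/s\le k\,\big(\psi(s)/s\big)'\qquad\text{for almost every }s\ge K .
\end{equation}
Let $b=b_n$, and take $n$ so large that $b\ge12K$. Choose $\tau=2\kappa D^2/b$, so that $\tau\le1/6$ and $\tau R=2\varepsilon_n$. By part (i), the function $U=u_h^{(1+\tau)\kappa}=f_\tau-\alpha$ satisfies $U\le2K+b/2\le b-K$ on $S$.

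\emph{Step 2: level sets.} Set $\eta_t=n^{-1/2}$ for $t\le3K$, and $\eta_t=t/b$ for $3K<t\le b-K$. In both cases,
\[
(Q'-Q)(U>t)\le\eta_t\,Q(U>t)+\Delta_t,\qquad\Delta_t\ge0,\qquad\E\Delta_t\le\frac3{n\eta_t}.
\]
For $Q=P_n$, this is Lemma~\ref{lem:level} at price $(1+\tau)\kappa$. For $Q=P$, the set $\{U>t\}$ is deterministic. The claim then follows from the binomial variance and $(x-v)_+\le x^2/(4v)$ with $v=\eta_tP(U>t)$; it is trivial if $v=0$. Integrating over levels,
\begin{align*}
(Q'-Q)\psi(f_\tau)&=\int_{-\infty}^{b-K}\psi'(t+\alpha)\,(Q'-Q)(U>t)\dd t\\
&\le\underbrace{\int_{-\infty}^{b-K}\psi'(t+\alpha)\,\eta_t\,Q(U>t)\dd t}_{I}+\underbrace{\int_{-\infty}^{b-K}\psi'(t+K)\,\Delta_t\dd t}_{J}.
\end{align*}

\emph{Step 3: the two integrals.} For $t>3K$ we have $t\le3(t+\alpha-c)$. Also $Q\psi(f_\tau)\le\alpha-\St(Q)\le K$. By part (ii),
\[
I\le\frac{Q\psi(f_\tau)+\phi(0)}{\sqrt n}+\frac3{2b}\,Q\big[\psi'(f_\tau)(f_\tau-c)_+^2\big]\le\frac{2K}{\sqrt n}+3\tau\,\St(Q).
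\]
For $J$, substitute $s=t+K$ and use $t\ge3s/4$ when $t\ge3K$. Then \eqref{eq:growth} and $\psi(b)/n=\varepsilon_n$ give
\[
\E J\le\frac{3(\psi(4K)+\phi(0))}{\sqrt n}+\frac{4b}n\int_{4K}^b\frac{\psi'(s)}s\dd s\le\frac{3(\psi(4K)+\phi(0))}{\sqrt n}+4k\,\varepsilon_n .
\]

\emph{Step 4: conclusion.} Inequality \eqref{eq:compare} becomes
\[
(1-3\tau)\St(Q)\le(1+\tau)\St(Q')+2K/\sqrt n+J .
\]
Use it with $Q=P_n$ when $\hSt\ge\St(P)$, and with $Q=P$ otherwise. Since $\hSt\le2R$ and $\St(P)\le R$, on $\mathcal E$ we get
\[
|\hSt-\St(P)|\le7\tau R+2K/\sqrt n+J_1+J_2,
\]
where $J_1$ and $J_2$ are the two versions of $J$. Off $\mathcal E$, the error is at most $2R$. The risk is therefore at most $(14+8k)\varepsilon_n+C/\sqrt n$, and $14+8k\le22k$.
\end{proof}

\begin{proof}[Proof of the lower bound]
For a large integer $N$, let $b=b_N$. Apply Proposition~\ref{prop:toy} with $q=1/N$ and $\mu=\kappa D^2R/b^2$. Then $\mu<1$, $s=b/(\kappa D)$, and $w=\mu/q=\psi(b)/b\ge1$.

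The quantity $wt-\psi(t)$ is nonpositive for $t\notin[0,b]$, and it is at most $wb=\psi(b)$ on $[0,b]$. Hence $\phi(w)\le\psi(b)$, that is, $q\phi(\mu/q)\le\varepsilon_N$. Since $\kappa\mu s^2=R$ and $2\kappa\mu sD=2\varepsilon_N$,
\begin{equation}\label{eq:gap}
\St(P^0)-\St(P^q)\ge\varepsilon_N-(\kappa D^2+\phi(0))\,\mu=(1-o(1))\,\varepsilon_N .
\end{equation}
In particular, both instances have stability at most $R$. Moreover $(P^q)^{\otimes n}\ge(1-q)^n(P^0)^{\otimes n}$. The triangle inequality then shows that every estimator satisfies
\begin{equation}\label{eq:lecam}
\Risk(T)\ge\tfrac12(1-q)^n\big(\St(P^0)-\St(P^q)\big).
\end{equation}
Taking $N=n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

For KL, maximizing over $\alpha$ in \eqref{eq:D} gives $\St(Q)=-\log\min_hQe^{u_h}$, with optimal $\alpha=\St(Q)$. Let $h$ be optimal for $Q$, fix $\lambda\in(0,1)$, and set
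\[
w=e^{u_h+\St(Q)},\qquad G=e^{u_{\lambda h}+\lambda\St(Q)},\qquad\gamma=\frac{\kappa\lambda}{1-\lambda}.
\]
Then $Qw=1$. The inequality $\lambda\,d(v,z')\le d(v,z)+\frac\lambda{1-\lambda}\,d(z,z')$ implies
\begin{equation}\label{eq:harnack}
G(z)\le w(z')^\lambda\,e^{\gamma\,d(z,z')}\qquad\text{for all }z,z' .
\end{equation}
This is an elementary analogue of the Harnack inequality of \citet{wang}. The idea of pairing such an inequality with Gaussian integrability, used in Appendix~\ref{app:tail}, also comes from that work.

\begin{proof}
(i) Work on $\mathcal E$. Take $Q=P_n$ and $\lambda=L/(L+\kappa D^2)$, so that $\gamma D^2=L$. Each class contains a sample point with $w\le2/p$. By \eqref{eq:harnack}, $G\le M:=2e^L/p$ on $S$, and $P_nG\le P_nw^\lambda\le1$.

Suppose the claimed bound fails, so that $\lambda\St(P_n)>\St(P)+2\eta$. Then $H=(1+2\eta)e^{u_{\lambda h}+\St(P)}$ satisfies $H\le G$. Duality for $P$ gives $PH\ge1+2\eta$. By Lemma~\ref{lem:level},
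\[
\eta\le PH-(1+\eta)P_nH\le\int_0^M\Xi\Big(\log\frac s{1+2\eta}-\St(P),\ \eta\Big)\dd s .
\]
By Markov's inequality, this has probability at most $3M/(n\eta^2)=6e^L/(np\eta^2)$. Adding $\Pr(\mathcal E^c)\le8/(np)$ proves (i).

(ii) All estimates below are uniform over instances with $\St(P)\le R$. Apply (i) with $L=\log n-6\log\log n$ and $\eta=(\log n)^{-2}$. The failure probability is $O((\log n)^{-2})$, so
\[
\E\big(\hSt-(1+\delta_n)\St(P)\big)_+=o(1/\log n).
\]
Now let $w$ be defined from $Q=P$. Weak duality gives $\St(P_n)\ge\St(P)-(P_nw-1)$. Split $w$ at the level $\sqrt n$. Bounding the lower part by its variance and the upper part by Proposition~\ref{prop:moment}(ii), we get for large $n$
\[
\E\big(\St(P)-\hSt\big)_+\le\E(P_nw-1)_+\le n^{-1/4}+\frac{4\kappa D^2R}{(\frac12\log n-c)^2}=o(1/\log n).
\]
Thus the expected distance from $\hSt$ to $[\St(P),(1+\delta_n)\St(P)]$ is $o(1/\log n)$. This gives both upper bounds.

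For the lower bounds, take $N=\lceil n\log n\rceil$ in \eqref{eq:gap}. Then $\varepsilon_N\sim\delta_nR$ and $(1-q)^n\to1$, so \eqref{eq:lecam} gives $\Mn\ge(1-o(1))\delta_nR/2$. Under $P^q$, the sample contains no rare atom with probability tending to one. In that case $\hSt=R$ by Proposition~\ref{prop:toy}. Hence $\Risk(\hSt)\ge(1-o(1))\delta_nR$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

\begin{proof}[Proof for the KL penalty]
(i) Here $a>0$, so $P$ has all moments. Almost surely, both labels occur in $P_n$ for large $n$. Let $\{Q,Q'\}=\{P,P_n\}$, and use the notation of Appendix~\ref{app:kl}. Duality gives
\begin{equation}\label{eq:log}
\lambda\St(Q)-\St(Q')\le\log Q'G .
\end{equation}
Fix $\lambda$ and $\eta>0$. Partition each $\R^m\times\{y\}$ into congruent cubes of diameter $\delta$, where $e^{\gamma\delta^2}\le1+\eta$. List the cubes of positive probability as $B_1,B_2,\dots$, in order of distance from the origin. Put $p_j=P(B_j)$, $\hat p_j=P_n(B_j)$ and $v_j=\inf_{B_j}w$. Then $\sum_jQ(B_j)v_j\le1$, and \eqref{eq:harnack} gives $G\le(1+\eta)v_j^\lambda$ on $B_j$. The events used below depend only on the cube counts, and not on the task.

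\emph{Upper bound.} Let $Q=P_n$ and $1/\lambda>\Gamma$, which means $\gamma<a$. Choose one cube of each label, both of probability larger than some $p_0>0$. Eventually $v_j\le1/p_0$ on these two cubes. Then \eqref{eq:harnack} gives $G(z)\le p_0^{-1}e^{\gamma(\|x\|+\rho)^2}$ for a constant $\rho$. This envelope is $P$-integrable. Choose $j_0$ so that its integral outside $B_1\cup\dots\cup B_{j_0}$ is at most $\eta$. Eventually $p_j\le(1+\eta)\hat p_j$ for all $j\le j_0$, and Jensen's inequality gives
\[
PG\le(1+\eta)^2\sum_j\hat p_jv_j^\lambda+\eta\le(1+\eta)^2+\eta .
\]

\emph{Lower bound.} Let $Q=P$, let $\lambda\in(0,1)$ be arbitrary, and put $\nu=\lambda/(1-\lambda)$. By H\"older's inequality,
\[
P_nG\le(1+\eta)\,\Lambda_n^{1-\lambda},\qquad\Lambda_n=\sum_j\hat p_j\,(\hat p_j/p_j)^\nu .
\]
For each $j$, the ratio $\hat p_j/p_j$ is a nonnegative reverse martingale in $n$ with mean one. Doob's inequality gives $\Pr(\sup_n\hat p_j/p_j>j^2)\le j^{-2}$. By the Borel--Cantelli lemma and the strong law, almost surely, for all large $j_0$,
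\[
\limsup_n\Lambda_n\le1+\sum_{j>j_0}p_j\,j^{2\nu}.
\]
The series converges, because the cube containing $z$ has index $O((1+\|x\|)^m)$. Hence $\limsup_n\Lambda_n\le1$.

Insert the two bounds in \eqref{eq:log}. Along countable sequences, let $\eta\downarrow0$, with $\lambda\uparrow1/\Gamma$ in the first case and $\lambda\uparrow1$ in the second. This proves (i).

(ii) Here $a<\infty$; fix $a'>a$. There are unit balls $B$, each within one label and with centers $x_B$ of arbitrarily large norm $t$, such that $P(B)\ge e^{-a't^2}$. Otherwise, summing over a lattice cover would give $\E e^{a''\|X\|^2}<\infty$ for $a<a''<a'$.

For such a ball, let $s=(1+a'/\kappa)t$, and define $\mu$ by
\[
\mu\big[\kappa(s-t+1)^2+a't^2\big]=R .
\]
For large $t$ we have $\mu<1$. Take any $r>0$, and let $\ell(x,y)=\beta(\langle x,x_B/t\rangle-s/2)_+$ with $\beta=2r/(\mu s)$. If $P(B)<\mu$, reweight $B$ to mass $\mu$; as in Section~\ref{sec:toy}, this costs at most $\mu a't^2$. Then move mass $\mu$ from $B$ to $s\,x_B/t$, where the loss is $r/\mu$. This shows that $\St(P)\le R$.

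Suppose $P'$ is supported in $\{\|x\|\le\rho\}$ and $s>2\rho$. Every perturbation of $P'$ satisfies
\[
\ell(Z)\le\beta\big(\|X-\hat X\|-(s-2\rho)/2\big)_+\le\frac{\beta\,d(Z,\hat Z)}{2(s-2\rho)} .
\]
Hence $\St(P')\ge\kappa\mu s(s-2\rho)$, which tends to $(1+\kappa/a')R$ as $t\to\infty$. Let $a'\downarrow a$.
\end{proof}

\begin{proof}[Proof for the $\chi^2$ penalty]
(i) Let $\{Q,Q'\}=\{P,P_n\}$ have label probabilities $\pi_y$ and $\pi'_y$. Put $\varrho=\max_y\pi_y/\pi'_y$, and let $\omega$ be the largest $4$-Wasserstein distance between corresponding class-conditional laws. Convergence in this distance is equivalent to weak convergence together with convergence of fourth moments \citep[Theorem 6.9]{villani}. So $\omega\to0$ and $\varrho\to1$ almost surely.

Take a feasible perturbation $(\hat Z,W,Z)$ of $Q$ with finite cost, and let $Y$ be the label of $\hat Z$. Attach $\hat Z'$ to $\hat Z$ through the optimal class-conditional couplings. Change the probability measure by the density $\pi'_Y/\pi_Y$, and replace $W$ by $W'=W\pi_Y/\pi'_Y$. All weighted expectations are unchanged, so $(\hat Z',W',Z)$ is a feasible perturbation of $Q'$. In terms of the original measure, one plus its cost is at most
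\[
\kappa\,\E[Wd(Z,\hat Z')]+\varrho\,\E W^2\le(1+\eta)\,\kappa\,\E[Wd(Z,\hat Z)]+\big[\varrho+\kappa(1+1/\eta)\,\omega^2\big]\E W^2 .
\]
Here we used $\E[Wd(\hat Z,\hat Z')]\le\omega^2(\E W^2)^{1/2}\le\omega^2\,\E W^2$. The last bracket is eventually at most $1+\eta$. Thus $1+\St(Q')\le(1+\eta)(1+\St(Q))$ for all tasks and both orderings, which proves (i).

(ii) Here $\E\|X\|^4=\infty$. Take $\ell=\|x\|^2$. We claim that $\St(P)=0$ for every $r$. This is clear if $P\ell=\infty$. Otherwise, $g_j=\min(\ell,j)$ has bounded mean and standard deviation $\sigma_j\to\infty$. For any $\delta>0$, the weight $w=1+\delta(g_j-Pg_j)/\sigma_j$ is nonnegative for large $j$. It costs $\delta^2$ and satisfies $P[w\ell]\ge\delta\sigma_j\to\infty$, which proves the claim.

If $P'$ is supported in $\{\|x\|\le\rho\}$, Minkowski's inequality gives $\St(P')\ge\kappa(\sqrt r-\rho)_+^2$. This is unbounded in $r$.
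\end{proof}

\subsection{Proof of Proposition~\ref{prop:no}}\label{app:no}

\begin{proof}
The constant estimator $R/2$ has risk at most $R/2$. For the converse, we first choose a finitely supported instance of stability $R$.

When only the first coordinate may move, use $P^0$ from Section~\ref{sec:toy}, whose optimal perturbation respects this restriction. When $\theta_1=\infty$, let $Y$ be uniform and let $X=DBe_1$, with $B$ an independent Bernoulli$(t)$ variable and $0<t\le1/2$. Take $\ell=\mathbf 1\{x=De_1\}$ and $r=1/2$. By convexity, the stability is
\[
t\,\phi\Big(\frac1{2t}\Big)+(1-t)\,\phi\Big(\frac1{2(1-t)}\Big).
\]
This is continuous in $t$, vanishes at $t=1/2$, and diverges as $t\downarrow0$. So it equals $R$ for some $t$.

Now form a second distribution by changing the covariate with probability $q$, independently of the sample. In the first case add $De_2$ to it, and in the second case replace it by $De_1/2$. The new distribution lies in $\mathcal P(D,p)$. Redefine the loss to be $r/q$ at the new atoms. They cannot be reached from the old atoms, so the first distribution still has stability $R$. The second has expected loss at least $r$, and hence stability $0$. As in \eqref{eq:lecam}, $\Mn\ge(1-q)^nR/2$. Let $q\downarrow0$.
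\end{proof}

\end{document}
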